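\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\Sk}{\mathbf{S}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}
\begin{frontmatter}
\title{Tight Table Size Bounds for Higher Order Count Sketch Hashing of Diffuse Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Verma and Pratap proposed locality sensitive hashing with a higher order count sketch (HCS). It reshapes a $d$-dimensional vector into a tensor of order $N$ and stores $O(Nd^{1/N})$ random table entries. We determine how many entries are needed for the collision probabilities to converge to those of Gaussian projections as $d\to\infty$, for fixed $N\ge2$ and fixed hashcode size. The answer is $\Theta(d^{2/\lceil 4N/3\rceil})$ on the inputs with $\|\x\|_\infty/\|\x\|\to0$, which an ordinary count sketch handles with $d$ entries. The lower bound holds for every sketch that selects each column from a fixed finite set by $N$ possibly adaptive lookups in a table of independent, uniform, constant-size entries. It is attained by an HCS with a fixed zero-padded reshaping whose bucket indices are added. We also find the optimal size at every polynomial level of diffuseness, both for this general class and for the original bucket rule. For inputs with $\|\x\|_\infty/\|\x\|=O(d^{-1/2})$, a size of $\omega(d^{1/N})$ is necessary and sufficient. In particular, the limit theorems stated by Verma and Pratap for HCS are false without padding. For these inputs and fixed hashcode size, suitable padding by any factor tending to infinity restores them.
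\end{abstract}
\end{frontmatter}

\section{Introduction}

Locality sensitive hashing (LSH)~\cite{IM} answers near neighbor queries by storing points under hashcodes that agree more often for close points than for distant ones. The standard families are E2LSH~\cite{DIIM} for Euclidean distance and sign random projection (SRP)~\cite{Cha} for cosine similarity. Both multiply the input by an $m\times d$ Gaussian matrix and round the result, so both store $md$ numbers.

Verma and Pratap~\cite{VP} replace the Gaussian matrix by a count sketch~\cite{CCF}, which stores one sign and one bucket per coordinate. The central limit theorem recovers the Gaussian collision probabilities when no coordinate of the input dominates. To save more space, they reshape the input into a tensor of order $N$ and apply a count sketch along each mode. This is the higher order count sketch (HCS)~\cite{SA}. It makes $N$ lookups per coordinate in tables of total size $Nd^{1/N}$, and they state that the same collision probabilities emerge.

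We ask how small the tables can be when $N$ lookups per coordinate are allowed. A vector has no preferred tensor shape, so we may place its coordinates anywhere in a larger tensor and fill the other positions with zeros. In~\cite{VP}, padding serves only to make $d$ factorable. We show that the placement decides whether the method works.

Write $\mu(\x)=\|\x\|_\infty^2/\|\x\|^2$. A sequence of nonzero vectors $\x\in\R^d$ is \emph{$\gamma$-diffuse}, for $0\le\gamma<1$, if $d^\gamma\mu(\x)\to0$. It is \emph{flat} if $\mu(\x)=O(1/d)$. We call a sketch \emph{faithful} on a class of inputs if it has the E2LSH and SRP collision probabilities in the limit (Definition~\ref{def:faithful}). Let $q$ denote the number of table entries, and put
\begin{equation}\label{eq:sigma}
\sigma_N(\gamma)=\max_{a\in\{1,\dots,N-1\}}\ \min\Big\{\frac1a,\ \frac{2-\gamma}{2N-a}\Big\}.
\end{equation}
The \emph{padded} HCS is the sketch of~\cite{VP} with an arbitrary fixed placement. The \emph{folded} HCS adds the $N$ bucket indices modulo $m$ instead of concatenating them. An \emph{$N$-probe sketch} selects each column from a fixed finite set by $N$ adaptive lookups of constant-size entries. In all three models the entries are independent and uniform (Definitions~\ref{def:hcs} and~\ref{def:probe}).

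\begin{thm}\label{thm:main}
Fix $N\ge2$ and the hashcode size $m$, and let $d\to\infty$.
\begin{enumerate}
\item[(a)] Let $0\le\gamma<1-1/N$. Every $N$-probe sketch that is faithful on $\gamma$-diffuse inputs has $q=\Omega(d^{\sigma_N(\gamma)})$. Some folded HCS is faithful on them with $q=O(d^{\sigma_N(\gamma)})$. For $\gamma=0$ the exponent is $2/\lceil4N/3\rceil$.
\item[(b)] Let $0\le\gamma<1-1/N$ and $m\ge2$. For a padded HCS to be faithful on $\gamma$-diffuse inputs, $q=\Omega(d^{1-\gamma})$ is necessary and $q=O(d^{1-\gamma})$ is achievable.
\item[(c)] Every $N$-probe sketch that is faithful on flat inputs has $q/d^{1/N}\to\infty$. Conversely, let $q_0/d^{1/N}\to\infty$. Then some placement with $q\le q_0$ for large $d$ makes both versions of HCS faithful on $(1-1/N)$-diffuse inputs, and hence on flat inputs.
\end{enumerate}
\end{thm}

The theorem and its proof have the following consequences.
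\begin{itemize}
\item Flat inputs satisfy the hypotheses of~\cite{VP}. By part (c), no $N$-probe sketch has the guarantee claimed there with space $O(Nd^{1/N})$. Remark~\ref{rem:error} gives explicit counterexamples and locates the error.
\item To match the count sketch on all $0$-diffuse inputs, the original bucket rule needs $\Omega(d)$ entries when $m\ge2$, whatever the fixed order $N$. Folding lowers this to about $d^{3/(2N)}$. Adaptive or nonlinear use of the entries gains only a constant factor more.
\item A folded HCS is faithful on $0$-diffuse inputs exactly when its placement has bounded codegree (Corollary~\ref{cor:iff}). For $N=2,3$, optimal placements have one-line formulas.
\end{itemize}

These results concern random tables, the resource counted in~\cite{VP}. The lower bounds do not cover schemes that compute with random words of $\Theta(\log d)$ bits, which can use far shorter seeds~\cite{DKN,MZ}. Like the guarantees in~\cite{VP}, ours are limits of collision probabilities and are not bounds on query time.

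\section{Related work}

Table~\ref{tab:space} compares our bounds with the two proposals of~\cite{VP}.

\paragraph{\textbf{LSH from structured projections}}
SRP with a count sketch was analyzed in~\cite{DVPK,VP}. Kim and Choi~\cite{KC} computed the characteristic function of a bilinear Gaussian projection and found that it depends on the singular values of the input. Thus it was known that tensor projections need not be Gaussian. Our question is how much space it takes to remove this effect. Adding bucket indices is the rule used in TensorSketch~\cite{Pagh,PP}.

\paragraph{\textbf{Tabulation hashing}}
The sign of a coordinate in HCS is a simple tabulation hash of its position. Our ordering of table entries in Theorem~\ref{thm:clt} is a weighted form of the grouping used by P\u{a}tra\c{s}cu and Thorup~\cite{PT}. Houen and Thorup~\cite{HT} bound the moments of weighted tabulation sums, with constant-factor losses that leave the limit law undetermined. Thorup and Zhang~\cite{TZ} append derived characters to obtain $4$- and $5$-wise independence, and our example for $N=3$ is their encoding. Siegel~\cite{Sie} proved lookup lower bounds for limited independence, with threshold $d^{1/N}$.

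The closest precedent for our exponent is the work of Frankl and F\"uredi~\cite{FF} on union-free families and of Lefmann, Pudl\'ak and Savick\'y~\cite{LPS} on sparse parity check matrices. The quantity $q^{\lceil4N/3\rceil/2}$ arises there from forbidding dependencies among four vectors of weight $N$, and Lemma~\ref{lem:count} is the same pair count. A normal limit tolerates such dependencies, and our sketches need not be parities. Those results therefore do not give our lower bound.

\paragraph{\textbf{Limit theorems for chaos}}
The theorem of de Jong~\cite{dJ}, the combinatorial limit theorem of Blei and Janson~\cite{BJ} and its weighted version~\cite{KRT} need every underlying variable to have small influence. Here the input is chosen after the placement. When $q=o(d)$, a $0$-diffuse input can put all of its weight on coordinates that share one table entry. We follow de Jong's martingale approach, but for the folded HCS we assume nothing about influences. Our placements use random polynomials, in the manner of~\cite{BBK,Bukh}, and vectorial bent functions~\cite{Nyb}.

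\begin{table}[t]
\centering
\caption{Table entries for faithful hashing, with $N\ge2$ and $m\ge2$ fixed. The last three rows are optimal sizes.}\label{tab:space}
\resizebox{\columnwidth}{!}{%
\begin{tabular}{lccc}
\toprule
Sketch & $\gamma=0$ & $0<\gamma<1-1/N$ & $\gamma\ge1-1/N$, or flat\\
\midrule
Count sketch~\cite{VP} & $d$ & $d$ & $d$\\
Unpadded HCS~\cite{VP} & not faithful & not faithful & not faithful\\
\midrule
Padded HCS & $\Theta(d)$ & $\Theta(d^{1-\gamma})$ & any $\omega(d^{1/N})$\\
Folded HCS & $\Theta(d^{2/\lceil4N/3\rceil})$ & $\Theta(d^{\sigma_N(\gamma)})$ & any $\omega(d^{1/N})$\\
Best $N$-probe sketch & $\Theta(d^{2/\lceil4N/3\rceil})$ & $\Theta(d^{\sigma_N(\gamma)})$ & any $\omega(d^{1/N})$\\
\bottomrule
\end{tabular}}
\end{table}

\section{Notation and Background}

Vectors and sketches are sequences indexed by $d$, and implied constants do not depend on $d$. The letter $\cC$ denotes either the flat sequences or the $\gamma$-diffuse sequences for one $\gamma$. We pass freely to subsequences, since missing terms can be filled with constant vectors. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $G$ for a standard normal variable.

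\subsection{Hashcodes and collision probabilities}

A sketch is a random matrix $\Sk\in\R^{m\times d}$. Fix $w>0$, and let $b_1,\dots,b_m$ be uniform on $[0,w]$, independent of each other and of $\Sk$. The two hashcodes are
\[
g(\x)_l=\Big\lfloor\frac{(\Sk\x)_l+b_l}{w}\Big\rfloor,\qquad \xi(\x)_l=\mathbf 1[(\Sk\x)_l>0].
\]
Averaging over the offsets gives, for $K\subseteq[m]$,
\begin{equation}\label{eq:offset}
\Pr[g(\uu)_K=g(\vv)_K]=\E\prod_{l\in K}\big(1-|(\Sk(\uu-\vv))_l|/w\big)_+ .
\end{equation}
For a Gaussian matrix, one entry of $g$ collides with probability $p(R)=\E(1-R|G|/w)_+$ at distance $R$~\cite{DIIM}. One entry of $\xi$ collides with probability $1-\theta/\pi$ at angle $\theta$~\cite{Cha}.

\begin{definition}\label{def:faithful}
A sketch is faithful on $\cC$ if the following hold for every nonempty $K\subseteq[m]$.
\begin{enumerate}
\item[(E)] For each fixed $R>0$, if $\uu-\vv\in\cC$ and $\|\uu-\vv\|=R$, then $\Pr[g(\uu)_K=g(\vv)_K]\to p(R)^{|K|}$.
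\item[(C)] If $\uu,\vv\in\cC$ make angle $\theta$, then $\Pr[\xi(\uu)_K=\xi(\vv)_K]-(1-\theta/\pi)^{|K|}\to0$.
\end{enumerate}
\end{definition}

By Lindeberg's theorem, a fully random count sketch, scaled by $\sqrt m$, is faithful on $0$-diffuse inputs.

\subsection{Placements and sketches}

A \emph{placement} is an injective map $c=(c_1,\dots,c_N):[d]\to V_1\times\dots\times V_N$. The $V_k$ are disjoint sets of \emph{cells}, and $q=\sum_k|V_k|$. We write $c_A(j)=(c_k(j))_{k\in A}$.

\begin{definition}\label{def:hcs}
Give every cell $i$ a sign $s(i)$ and a bucket index $h_0(i)$, all independent and uniform. Column $j$ of the sketch is $\sqrt m\,\chi_j\e_{h(j)}$, where $\chi_j=\prod_k s(c_k(j))$ and $h(j)$ is one of the following.
\begin{itemize}
\item Padded HCS: $m=\prod_k m_k$, $h_0$ maps $V_k$ to $[m_k]$, and $h(j)=(h_0(c_k(j)))_{k\in[N]}$.
\item Folded HCS: $h_0$ takes values in $\Z_m$, and $h(j)=\sum_k h_0(c_k(j))$.
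\end{itemize}
\end{definition}

The sketch of~\cite{VP} is the padded HCS with a bijective $c$. That paper asks only for pairwise independent tables, of which ours are a special case.

For $\emptyset\ne A\subsetneq[N]$ and $B=[N]\setminus A$, the \emph{flattening} $\M_A$ is the $0/1$ matrix whose ones are at the positions $(c_A(j),c_B(j))$. The \emph{codegree} $\kappa(c)$ is the largest number of rows in which two distinct columns of a flattening both have a one. Since $\M_B=\M_A^T$, the same bound holds with rows and columns exchanged.

\begin{definition}\label{def:probe}
Fix a finite alphabet $\Sigma$ with $|\Sigma|\ge2$ and a finite subset of $\R^m$, both independent of $d$. An $N$-probe sketch has $q$ cells with independent uniform contents $T(i)\in\Sigma$. Column $j$ is the output of a deterministic decision tree of depth at most $N$ that queries cells and has leaves in the fixed subset. The tree may depend arbitrarily on $d$ and $j$.
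\end{definition}

Both versions of HCS are $N$-probe sketches with $\Sigma=\{\pm1\}\times\Z_m$.

\subsection{Results that we use}

Every $F:\Sigma^n\to\R$ has a unique orthogonal decomposition $F=\sum_{U\subseteq[n]}F_U$. Here $F_U$ depends only on the variables in $U$ and has mean zero in each of them. The \emph{degree} of $F$ is the largest $|U|$ with $F_U\neq0$. A decision tree of depth $N$ has degree at most $N$, because the indicator of each leaf depends on at most $N$ variables.

\begin{thm}[Hypercontractivity {\cite[Chapter 10]{OD}}]\label{thm:hyper}
If $X$ has degree at most $N$ in independent uniform elements of $\Sigma$, then $(\E X^8)^{1/8}\le C(\E X^2)^{1/2}$, where $C$ depends only on $N$ and $|\Sigma|$.
\end{thm}

\begin{thm}[Martingale CLT {\cite[Section 3.2]{HH}}]\label{thm:mart}
For each $d$, let $(D_i)$ be a finite martingale difference sequence for a filtration $(\mathcal F_i)$. Suppose that $\sum_i\E D_i^4\to0$ and that $\sum_i\E[D_i^2\mid\mathcal F_{i-1}]$ tends in probability to a constant $\nu\ge0$. Then $\sum_iD_i$ tends in distribution to $\mathcal N(0,\nu)$.
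\end{thm}

\begin{thm}[B\'ezout bounds~\cite{Hei,CM}]\label{thm:bez}
Let $\F$ be a finite field. Let $Z\subseteq\overline{\F}^{\,n}$ be defined by $O(1)$ equations over $\F$ of degree $O(1)$, where $n=O(1)$. Then $Z$ has $O(1)$ irreducible components and $O(|\F|^{\dim Z})$ points in $\F^n$. The constants do not depend on $\F$.
\end{thm}

\section{Lower Bounds}

\subsection{Bounds for Higher Order Count Sketch}

Lemma~\ref{lem:count} shows that small tables force a large codegree. Theorem~\ref{thm:fail} turns a large codegree into distant vectors that collide often.

\begin{lem}\label{lem:count}
Let $0\le\gamma<1-1/N$ and $q=o(d^{\sigma_N(\gamma)})$. A placement of $\Omega(d)$ coordinates with at most $N$ modes and at most $q$ cells has codegree $\omega(d^\gamma)$.
\end{lem}
\begin{proof}
Let $a$ attain the maximum in~\eqref{eq:sigma}. Then $q^a=o(d)$ and $q^{2N-a}=o(d^{2-\gamma})$. By injectivity there are more than $a$ modes. Take a set $A$ of $a$ modes. By Cauchy--Schwarz, $\Omega(d^2/q^a)$ ordered pairs of distinct coordinates share a row of $\M_A$. There are at most $q^{2(N-a)}$ pairs of columns. Hence some two distinct columns share $\Omega(d^2/q^{2N-a})=\omega(d^\gamma)$ rows.
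\end{proof}

\begin{thm}\label{thm:fail}
Let $c$ be a placement and $t=\kappa(c)$.
\begin{enumerate}
\item[(i)] Let $t\ge1$, $0<\theta<\pi$ and $R>0$. There are $\uu,\vv$ at angle $\theta$ and distance $R$, with $\mu(\uu),\mu(\vv),\mu(\uu-\vv)\le1/t$, such that $\Pr[\Sk\uu=\Sk\vv]\ge(2m)^{-N}$ for both versions of HCS.
\item[(ii)] Let $t\ge1$ and $0<\theta<\pi/4$. For the padded HCS there are $\uu,\vv$ at angle $\theta$, with $\mu(\uu),\mu(\vv)\le1/t$, such that $\xi(\uu)=\xi(\vv)$ for every content of the tables.
\item[(iii)] A padded HCS with $m\ge2$ that satisfies (E) or (C) on $\gamma$-diffuse inputs has $q=\Omega(d^{1-\gamma})$.
\end{enumerate}
\end{thm}
\begin{proof}
Take columns $\beta\neq\beta'$ of a flattening that share $t$ rows. Let $\y$ and $\y'$ be the indicator vectors of the coordinates in these rows and in columns $\beta$ and $\beta'$, respectively. Their supports are disjoint and have size $t$. So every nonzero vector in their span has $\mu\le1/t$.

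(i) With probability at least $(2m)^{-N}$, the cells of $\beta$ hold the same values as the corresponding cells of $\beta'$. In that case $\Sk\y=\Sk\y'$. Take the two vectors $\cos(\theta/2)(\y+\y')\pm\sin(\theta/2)(\y-\y')$, and scale them to distance $R$.

(ii) For some $\z$ and some bucket tuples $l,l'$, we have $\Sk(\y+\epsilon\y')=\z\otimes(\pm\e_l\pm\epsilon\e_{l'})$ for all $\epsilon$. The sign pattern is the same for all $\epsilon\in(0,1)$, whether or not $l=l'$. These vectors realize every angle in $(0,\pi/4)$.

(iii) Choose $k$ with $m_k\ge2$. Some cell $i\in V_k$ is used by at least $d/q$ coordinates. Let $\x$ be their normalized indicator. With probability at least $1/2$, the value $h_0(i)$ keeps all of them out of the first bucket, and then $(\Sk\x)_1=0$. If $q=o(d^{1-\gamma})$ along a subsequence, then $\x$ is $\gamma$-diffuse. The pair $\pm R\x/2$, with $p(R)<1/2$, violates both (E) and (C).
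\end{proof}

By part (i), with $R$ large and $\theta$ near $\pi$, each of (E) and (C) on $\gamma$-diffuse inputs forces $\kappa(c)=O(d^\gamma)$. For the equal-sided reshaping of~\cite{VP}, part (ii) applies with $t=d^{1-1/N}$.

\begin{remark}\label{rem:error}\normalfont
The proofs in~\cite[Sections 4.2 and 5.2]{VP} use a dependency graph of degree $N(d^{1/N}-1)$. This counts the positions that agree with a given one in all but one index. Positions share a cell as soon as they agree in one index, so the degree is $d-(d^{1/N}-1)^N-1$.

The conclusions fail as well. For the normalized all-ones vector, each entry of the sketch is a product of $N$ independent count sketch entries. It tends to a product of $N$ independent standard normals, whose fourth moment is $3^N$. For SRP, take $\uu=\y^{\otimes N}$ and $\vv=\z^{\otimes N}$, where $\y,\z$ are sign vectors with cosine $1/2$. The signs in each mode have limiting correlation $1/3$, so one bit collides with limiting probability $(1+3^{-N})/2$. The SRP value is $(1+\frac2\pi\arcsin2^{-N})/2$, which is larger for all $N\ge2$.
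\end{remark}

\subsection{Bounds for Every $N$-Probe Sketch}

An adaptive sketch need not have the exact cancellations used above. We first show that (E) prevents any one statistic of the table from correlating with the squared sketches of many inputs. We then construct such a statistic whenever the table is small. Write $X(\x)=(\Sk\x)_1$.

\begin{lem}\label{lem:bessel}
Suppose that an $N$-probe sketch satisfies (E) on $\cC$. Then $\E X(\x)^2\to1$ for all unit $\x\in\cC$. Further, fix $L$, let $\x_1,\dots,\x_L\in\cC$ be unit vectors with disjoint supports, and let $\Psi$ satisfy $\E\Psi=0$ and $\E\Psi^2\le1$. Then
\[
\limsup_{d\to\infty}\ \frac1L\sum_{i=1}^L\E[X(\x_i)^2\Psi]\le\sqrt{2/L}.
\]
\end{lem}
\begin{proof}
Let $X=X(\x)$. By (E) and~\eqref{eq:offset}, $\E(t-|X|)_+\to\E(t-|G|)_+$ for all $t>0$. The left side equals $\int_0^t\Pr[|X|\le y]\,dy$. The integrand is monotone, so $|X|$ tends to $|G|$ in distribution.

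Theorem~\ref{thm:hyper} and the Paley--Zygmund inequality bound $\Pr[X^2\ge\E X^2/2]$ away from zero. Since $|X|$ is tight, $\E X^2$ is bounded, and hence so is $\E X^8$. Uniform integrability gives $\E X^2\to1$ and $\E X^4\to3$.

Put $X_i=X(\x_i)$. For $i\ne k$, the unit vectors $(\x_i\pm\x_k)/\sqrt2$ also lie in $\cC$. The identity
\[
(X_i+X_k)^4+(X_i-X_k)^4=2X_i^4+12X_i^2X_k^2+2X_k^4
\]
therefore gives $\E X_i^2X_k^2\to1$. It follows that $\E\big(\frac1L\sum_iX_i^2-1\big)^2\to2/L$. Now use $\E\Psi=0$ and Cauchy--Schwarz.
\end{proof}

\begin{thm}\label{thm:lower}
An $N$-probe sketch that satisfies (E) on $\gamma$-diffuse inputs, where $0\le\gamma<1-1/N$, has $q=\Omega(d^{\sigma_N(\gamma)})$. One that satisfies (E) on flat inputs has $q/d^{1/N}\to\infty$.
\end{thm}
\begin{proof}
Suppose otherwise. Along a subsequence, either $q=o(d^{\sigma_N(\gamma)})$ (the diffuse case) or $q=O(d^{1/N})$ (the flat case).

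\emph{Step 1: many columns have the same form.} Let $f_j$ be the first entry of column $j$. It depends on at most $|\Sigma|^N$ cells, and there are $O(1)$ possible truth tables. So for one function $F$ and all $j$ in a set $J$ of size $\Omega(d)$,
\[
f_j=F\big(T(c_1(j)),\dots,T(c_n(j))\big),
\]
where $n=O(1)$ and the cells $c_1(j),\dots,c_n(j)$ are distinct. Partition the cells at random into $V_1,\dots,V_n$. Each $j$ has $c_k(j)\in V_k$ for all $k$ with probability $n^{-n}$. After fixing a partition and shrinking $J$ by a constant factor, every $j\in J$ has this property.

The orthogonal decomposition of $F$ now gives
\begin{equation}\label{eq:cov}
\E[f_jf_{j'}]=\sum_{U:\ c_U(j)=c_U(j')}\E F_U^2\qquad(j,j'\in J).
\end{equation}
The normalized indicator of $J$ is flat. By Lemma~\ref{lem:bessel}, the sum of~\eqref{eq:cov} over $j,j'\in J$ is $(1+o(1))|J|$. In particular $F\ne0$. Fix $U$ with $\eta=\E F_U^2>0$, and note that $|U|\le N$. On a further subsequence, $F$ and $U$ do not depend on $d$.

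By~\eqref{eq:cov}, only $O(|J|)$ pairs have $c_U(j)=c_U(j')$. By Cauchy--Schwarz, $c_U$ takes $\Omega(|J|)$ values. Shrink $J$ again so that $c_U$ is injective on it. Then $c_U$ is a placement of $\Omega(d)$ coordinates with at most $N$ modes.

\emph{Step 2: equal contents increase every correlation.} Take distinct columns $\beta,\beta'$ of a flattening of $c_U$. Let $\mathcal E_{\beta\beta'}$ be the event that $T(\beta_k)=T(\beta'_k)$ for every column mode $k$. Its probability is at least $|\Sigma|^{-N}$.

Conditioning on this event amounts to merging each pair $\beta_k,\beta'_k$ into one uniform cell. Formula~\eqref{eq:cov} holds for the merged cells, and merging can only add terms to it. Hence
\begin{equation}\label{eq:pos}
\mathrm{Cov}(f_jf_{j'},\mathbf 1_{\mathcal E_{\beta\beta'}})\ge0\qquad\text{for all }j,j'\in J.
\end{equation}
If $j,j'$ share a row and lie in columns $\beta,\beta'$, then the term of $U$ is added. For such a pair, the covariance is at least $\eta|\Sigma|^{-N}$.

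\emph{Step 3: choosing rows and columns.} We select a flattening, a set $W$ of its columns, and $t$ rows with at least $r$ ones each in those columns.

In the diffuse case, Lemma~\ref{lem:count} provides them with $|W|=r=2$ and $t=\omega(d^\gamma)$.

In the flat case, $q^{|U|}\ge|J|$ forces $|U|=N$ and $q=\Theta(d^{1/N})$. Take a flattening with a single column mode, and let $W$ consist of all its columns. There are at most $q^{N-1}$ rows, at most $q$ columns, and at least $2\epsilon q^N$ ones for a fixed $\epsilon>0$. So $t\ge\epsilon q^{N-1}$ rows have at least $r=\lceil\epsilon q\rceil$ ones each.

In both cases $t\to\infty$ and $(r-1)/|W|\ge\epsilon'$ for a fixed $\epsilon'>0$. The events $\mathcal E_{\beta\beta'}$, indexed by unordered pairs in $W$, are pairwise independent. Indeed, there is one event in the diffuse case, and in the flat case they are equalities between independent uniform symbols. Therefore
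\[
\Psi=\frac1{|W|}\sum_{\{\beta,\beta'\}\subseteq W}\big(\mathbf 1_{\mathcal E_{\beta\beta'}}-\Pr[\mathcal E_{\beta\beta'}]\big)
\]
has $\E\Psi=0$ and $\E\Psi^2\le1$.

\emph{Step 4: the contradiction.} Fix $L$. In each selected row, keep exactly $r$ ones in the columns $W$. Form $L$ disjoint groups of $t'=\lfloor t/L\rfloor$ rows, and let $\x_i$ be the normalized indicator of the $t'r$ coordinates in group $i$. These vectors are $\gamma$-diffuse in the diffuse case and flat in the flat case.

Expand $X(\x_i)^2$. By~\eqref{eq:pos}, we may discard all terms except the $t'r(r-1)$ ordered pairs of distinct coordinates in a common row. This gives
\[
\E[X(\x_i)^2\Psi]\ge\frac{t'r(r-1)}{t'r\,|W|}\,\eta|\Sigma|^{-N}\ge\epsilon'\eta|\Sigma|^{-N}.
\]
The right side does not depend on $L$, which contradicts Lemma~\ref{lem:bessel} for large $L$.
\end{proof}

\section{Matching Constructions}

We first reduce faithfulness to a bound on rectangles in the flattenings (Theorem~\ref{thm:clt}). We then construct placements for $\gamma<1-1/N$ (Theorem~\ref{thm:poly}) and for the remaining range (Theorem~\ref{thm:bent}).

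\subsection{A Criterion for Asymptotic Normality}

Let $\Gamma_A$ be the set of ordered pairs $(j,j')$ at opposite corners of an all-ones $2\times2$ submatrix of $\M_A$. For a unit vector $\x$ and a cell $i\in V_k$, define the rectangle weight and the load by
\[
\rho_A(\x)=\sum_{(j,j')\in\Gamma_A}x_j^2x_{j'}^2,\qquad I_i(\x)=\sum_{j:\,c_k(j)=i}x_j^2 .
\]
The loads in each mode sum to one.

\begin{thm}\label{thm:clt}
Suppose that $\rho_A(\x)\to0$ for every $A$ and every unit $\x\in\cC$. Then the folded HCS is faithful on $\cC$. If also $\max_iI_i(\x)\to0$ for every unit $\x\in\cC$, then so is the padded HCS.
\end{thm}
\begin{proof}
Let $\uu,\vv\in\cC$ be unit vectors. It suffices to work on subsequences where $\langle\uu,\vv\rangle\to\cos\theta$ for some $\theta$. We show that the pairs $((\Sk\uu)_l,(\Sk\vv)_l)$ tend jointly to $m$ independent standard Gaussian pairs with correlation $\cos\theta$. This gives (C), since the limit puts no mass on coordinate hyperplanes. Applied to a normalized difference, it gives (E) through~\eqref{eq:offset}.

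Put $x_j=((u_j^2+v_j^2)/2)^{1/2}$. Then $\x$ is a unit vector in $\cC$, and we write $\mu=\mu(\x)$. Fix $\mathbf a,\mathbf a'\in\R^m$ and consider
\[
X=\langle\mathbf a,\Sk\uu\rangle+\langle\mathbf a',\Sk\vv\rangle=\sum_jz_j\chi_j,\qquad z_j=\sqrt m\,(a_{h(j)}u_j+a'_{h(j)}v_j).
\]
We have $|z_j|\le\Lambda x_j$ for a constant $\Lambda$. By the Cram\'er--Wold device, it is enough to prove that $X$ tends to $\mathcal N(0,\nu)$, where $\nu=\|\mathbf a\|^2+\|\mathbf a'\|^2+2\langle\mathbf a,\mathbf a'\rangle\cos\theta$.

\emph{The buckets.} Each $h(j)$ is uniform, so $\E\|\z\|^2\to\nu$. In the folded HCS the buckets are pairwise independent because $c$ is injective. Thus $\mathrm{Var}\|\z\|^2\le\Lambda^4\mu$. In the padded HCS, two coordinates without a common cell have independent buckets. Thus $\mathrm{Var}\|\z\|^2\le\Lambda^4\sum_iI_i^2\le\Lambda^4N\max_iI_i$. In both cases $\|\z\|^2\to\nu$ in probability.

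\emph{The martingale.} Number the cells so that $I_1\ge I_2\ge\cdots$. Let $J_i$ be the set of coordinates whose last cell is $i$, and let $W_i=\sum_{j\in J_i}x_j^2\le I_i$. If $I_i>0$, each mode has at most $1/I_i$ cells of load at least $I_i$. Injectivity gives $|J_i|\le I_i^{-(N-1)}$, so $W_i\le\mu I_i^{-(N-1)}$. Together the two bounds give $W_i^N\le\mu$. Since $\sum_iW_i=1$,
\begin{equation}\label{eq:small}
\sum_iW_i^2\le\mu^{1/N}.
\end{equation}

Let $\mathcal F_i$ be generated by all bucket indices and the signs $s(1),\dots,s(i)$. The sum $D_i=\sum_{j\in J_i}z_j\chi_j$ is $s(i)$ times an $\mathcal F_{i-1}$-measurable variable. So the $D_i$ are martingale differences with sum $X$, and $\E[D_i^2\mid\mathcal F_{i-1}]=D_i^2$. The $\chi_j$ are orthonormal. Applying Theorem~\ref{thm:hyper} conditionally on the buckets gives $\E D_i^4=O(W_i^2)$, so $\sum_i\E D_i^4\to0$ by~\eqref{eq:small}.

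\emph{The conditional variance.} Write $j\sim j'$ if $j\ne j'$ lie in the same $J_i$. Then
\[
\Delta:=\sum_iD_i^2-\|\z\|^2=\sum_{j\sim j'}z_jz_{j'}\chi_j\chi_{j'}.
\]
For such a pair, the set $A$ of modes on which $c(j)$ and $c(j')$ agree is nonempty and proper. With $B=[N]\setminus A$, call $(A,c_B(j),c_B(j'))$ the \emph{type} of the pair. The monomial $\chi_j\chi_{j'}$ depends only on the type. Conversely, it determines $B$ and an unordered pair of cells in each mode of $B$. So at most $2^N$ types share a monomial. Orthogonality and Cauchy--Schwarz give
\[
\E\Delta^2\le2^N\Lambda^4\sum_{\text{types}}\Big(\sum_{j\sim j'\text{ of that type}}x_jx_{j'}\Big)^2 .
\]

Expand the squares. The diagonal terms total at most $\sum_iW_i^2$. Two different pairs $(j_1,j_2)$ and $(j_3,j_4)$ of the same type occupy the same two columns of $\M_A$, in different rows. Hence $(j_1,j_4)$ and $(j_2,j_3)$ belong to $\Gamma_A$, and given $A$, either one determines the quadruple. Using $2x_{j_1}x_{j_2}x_{j_3}x_{j_4}\le x_{j_1}^2x_{j_4}^2+x_{j_2}^2x_{j_3}^2$, we obtain
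\[
\E\Delta^2\le2^N\Lambda^4\Big(\mu^{1/N}+\sum_A\rho_A(\x)\Big)\to0 .
\]
Thus $\sum_iD_i^2\to\nu$ in probability, and Theorem~\ref{thm:mart} applies.
\end{proof}

The next lemma bounds rectangle weights by a weighted K\H{o}v\'ari--S\'os--Tur\'an argument~\cite{KST}.

\begin{lem}\label{lem:kst}
If no flattening has an all-ones $r\times r$ submatrix, then every unit $\x$ satisfies
\[
\rho_A(\x)^{r^2}\le\big(r^4+r\kappa(c)\big)\,\mu(\x).
\]
\end{lem}
\begin{proof}
Put $k=r^2$. Draw $j,j_1,\dots,j_k$ independently from the distribution $(x_1^2,\dots,x_d^2)$. By Jensen's inequality, $\rho_A^k\le\Pr[(j,j_i)\in\Gamma_A\text{ for all }i]$. Two of the $j_i$ coincide with probability at most $k^2\mu$.

Fix distinct $j_1,\dots,j_k$. They occupy at least $r$ rows or at least $r$ columns, and by transposition we may assume columns. Suppose that $(j,j_i)\in\Gamma_A$ for all $i$. The row of $j$ has ones in all these columns, which leaves fewer than $r$ choices for it. This row differs from that of $j_1$, and the column of $j$ has ones in both. That leaves at most $\kappa(c)$ choices for the column. Each choice of $j$ has probability at most $\mu$.
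\end{proof}

\begin{cor}\label{cor:iff}
A folded HCS is faithful on $0$-diffuse inputs if and only if $\kappa(c)=O(1)$.
\end{cor}
\begin{proof}
Necessity follows from Theorem~\ref{thm:fail}(i). For sufficiency, use Lemma~\ref{lem:kst} with $r=\sup_d\kappa(c)+2$, and then Theorem~\ref{thm:clt}.
\end{proof}

\begin{remark}\label{rem:explicit}\normalfont
For $N=2$, index the coordinates by $(a,b,y)\in\F^3$ and place them at $((a,b),(y,ay+b))$. This is point--line incidence, so the codegree is one and $q=2d^{2/3}$. For $N=3$, place $(y,y')\in\Z_n^2$ at $(y,y',y+y')$, as in~\cite{TZ}. Any two modes determine the coordinate, so the codegree is at most one and $q=3\sqrt d$. Other values of $d$ are handled by restriction. Both placements are optimal for $\gamma=0$ and keep the $O(d)$ arithmetic cost of~\cite{VP}.
\end{remark}

\subsection{Placements from Random Polynomials}

For $\gamma<1-1/N$ we have
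\begin{equation}\label{eq:range}
\frac1N<\sigma_N(\gamma)\le\frac{2-\gamma}{N+1}\le1-\gamma,
\end{equation}
where the first inequality comes from the term $a=N-1$ of~\eqref{eq:sigma}. Randomness is used below only to find the placement. Once fixed, the placement serves all inputs.

\begin{thm}\label{thm:poly}
Fix $0\le\gamma<1-1/N$ and $\sigma_N(\gamma)\le\tau\le1$. There is a constant $r$ such that, for all large $d$, some placement has the following properties: $q=O(d^\tau)$; $\kappa(c)=O(d^\gamma)$; no flattening has an all-ones $r\times r$ submatrix; and each cell is used by $O(d^{1-\tau})$ coordinates.
\end{thm}
\begin{proof}
Let $\ell$ be the least power of two with $\ell^2\ge d^\tau$, and let $\F$ be the field of order $\ell$. Define $n=O(1)$ by $\ell^{n-1}<d\le\ell^n$. Identify $[d]$ with a subset of $\F^n$ covered by $t=\lceil d/\ell^{n-1}\rceil$ parallel hyperplanes, and note that $t\ell^{n-1}\le2d$. Let $\mathcal P$ consist of these hyperplanes and the whole space, all taken over $\overline\F$.

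Since $\tau N>1$, we can fix $r$ with $\tau N(r-1)>r$. Put $L=4N+3$ and $D=\max\{2L,r^2\}$. For each mode $k$, let $\phi_k:\F^n\to\F^2$ be a pair of uniformly random polynomials of degree at most $D$. All $2N$ polynomials are independent.

\emph{Step 1: one random equation.} Evaluations at up to $D+1$ distinct points of $\overline\F^{\,n}$ are linearly independent forms in the coefficients. Indeed, a product of at most $D$ affine functions vanishes at all of these points except a chosen one. Also, $k$ independent linear equations over $\overline\F$ determine $k$ coefficients from the others. So a random polynomial $f$ satisfies them with probability at most $\ell^{-k}$.

It follows that $f$ equals a given constant on a given infinite set with probability at most $\ell^{-L}$. The same bound holds for the event that $f(y)=f(y')$ throughout a given infinite set of pairs with $y\ne y'$. To see this, choose $L$ pairs, each containing a point absent from the earlier ones. Their equations are independent.

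\emph{Step 2: dimensions.} For $P\in\mathcal P$, nonempty $B\subseteq[N]$ and $\beta\in\F^{2|B|}$, let $Z(P,\beta)=\{y\in P:\phi_B(y)=\beta\}$. For $A=[N]\setminus B$, $\beta\ne\beta'$ and $P,P'\in\mathcal P$ of equal dimension, let
\[
Y=\{(y,y')\in Z(P,\beta)\times Z(P',\beta'):\ \phi_A(y)=\phi_A(y')\}.
\]
We claim that, with probability $1-O(1/\ell)$, all these sets satisfy
\begin{align}
\dim Z(P,\beta)&\le\max\{0,\ \dim P-2|B|\},\label{eq:dim1}\\
\dim Y&\le\max\{0,\ 2\dim P-4|B|-2|A|\}.\label{eq:dim2}
\end{align}

Fix the parameters and impose the equations of $Z(P,\beta)$ one at a time. Each uses a new polynomial. By Theorem~\ref{thm:bez}, the current set has $O(1)$ irreducible components. By Step 1, with probability $1-O(\ell^{-L})$ the new equation holds identically on no component of positive dimension. It then lowers the dimension of each such component. This gives~\eqref{eq:dim1}.

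For~\eqref{eq:dim2}, start from $Z(P,\beta)\times Z(P',\beta')$. This set misses the diagonal because $\beta\neq\beta'$, and it does not depend on $\phi_A$. Impose the $2|A|$ remaining equations in the same way. There are $O(\ell^{4N+2})$ choices of parameters, so a union bound proves the claim.

\emph{Step 3: grids.} Consider an $r\times r$ array of distinct coordinates and a split $[N]=A\sqcup B$. For $\phi_A$ to be constant on each row and $\phi_B$ on each column, every polynomial must satisfy $r(r-1)$ independent equations. The probability that any such array exists is at most
\[
2^Nd^{r^2}\ell^{-2Nr(r-1)}\le2^Nd^{\,r^2-\tau Nr(r-1)}=o(1).
\]
Fix polynomials that have no such array and satisfy~\eqref{eq:dim1} and~\eqref{eq:dim2}.

\emph{Step 4: the placement.} Call $A\subseteq[N]$ \emph{large} if $\ell^{2|A|}\ge d$. Then $2|A|\ge n$, so each fiber of $\phi_A$ in $\F^n$ has $O(1)$ points by~\eqref{eq:dim1} and Theorem~\ref{thm:bez}. Fix an ordering of $\F^n$. The \emph{color} of $j$ is the list, over all large $A$, of the rank of $j$ in its fiber of $\phi_A$. There are $O(1)$ colors. Define
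\[
c_k(j)=\big(k,\ \phi_k(j),\ \mathrm{color}(j)\big).
\]
Then $c_A$ is injective for every large $A$. The set $[N]$ is large, so $c$ is a placement, and $q=O(\ell^2)=O(d^\tau)$. Step 3 excludes all-ones $r\times r$ submatrices.

To count the coordinates that use a cell, apply~\eqref{eq:dim1} with $|B|=1$. If $n\le2$, the whole space gives $O(1)$. Otherwise, summing over the hyperplanes gives $O(t\ell^{n-3})=O(d^{1-\tau})$.

\emph{Step 5: the codegree.} If $A$ is large, each row of $\M_A$ has at most one nonzero entry. So suppose that $A$ is not large, and put $a=|A|$. Then $\tau<1/a$. As $\tau\ge\sigma_N(\gamma)$, formula~\eqref{eq:sigma} gives $\tau(2N-a)\ge2-\gamma$.

Two distinct columns with a common row have the same color. Their $\phi_B$-values $\beta,\beta'$ therefore differ. Distinct common rows give distinct pairs $(j,j')$ with $\phi_B(j)=\beta$, $\phi_B(j')=\beta'$ and $\phi_A(j)=\phi_A(j')$. We count these pairs by~\eqref{eq:dim2} and Theorem~\ref{thm:bez}, noting that $4|B|+2|A|=2(2N-a)$.

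If $2N-a\ge n$, the whole space gives $O(1)$ pairs. Otherwise $2N-a\le n-1$, and summing over pairs of hyperplanes gives
\[
O\big(t^2\ell^{2(n-1)-2(2N-a)}\big)=O\big(d^{\,2-\tau(2N-a)}\big)=O(d^\gamma).\qedhere
\]
\end{proof}

\begin{remark}\normalfont
This placement hides no large table. It is specified by $2N$ polynomials of bounded degree, that is, by $O(\log d)$ bits. Computing a color means solving $O(1)$ zero-dimensional systems of bounded size over $\F$, so we do not claim constant time per address. When an index is built in a batch, the address of a coordinate can be computed once and used for all points and all hash tables.
\end{remark}

\subsection{Placements with Arbitrarily Slowly Growing Padding}

Near $q=d^{1/N}$ the flattenings are too dense for Lemma~\ref{lem:kst}. We use a spectral bound instead.

\begin{thm}\label{thm:bent}
Let $q_0/d^{1/N}\to\infty$. For all large $d$ there is a placement with $q\le q_0$ such that, uniformly over unit vectors $\x$,
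\[
\rho_A(\x)\le o(1)+O\big(d^{1-1/N}\mu(\x)\big),\qquad \max_iI_i(\x)=O\big(d^{1-1/N}\mu(\x)\big).
\]
\end{thm}
\begin{proof}
Let the integer $k\to\infty$ so slowly that $k=o(\log d)$ and $4N(2^kd)^{1/N}\le q_0$. Let $t$ be the least integer with $2^{2tN+k(N-1)}\ge d$. For large $d$ we have $t\ge k$, so there is a surjective $\F_2$-linear map $\lambda:\F_{2^t}\to\F_2^k$. Put
\begin{gather*}
\mathcal G=\F_{2^t}\times\F_{2^t}\times\F_2^k,\qquad H=\{(y,y',\lambda(yy')):y,y'\in\F_{2^t}\},\\
C=\{(g_1,\dots,g_N)\in\mathcal G^N:\ g_1+\dots+g_N\in H\}.
\end{gather*}
Then $|C|=2^{-k}|\mathcal G|^N$ and $d\le|C|<4^Nd$. Place the coordinates at any $d$ points of $C$. We have $q=N|\mathcal G|\le q_0$. Each cell lies in $|C|/|\mathcal G|=O(d^{1-1/N})$ points of $C$, which proves the load bound.

The sum of a nontrivial character of $\mathcal G$ over $H$ has the form
\[
\sum_{y,y'}(-1)^{\mathrm{Tr}(ay+a'y'+byy')},\qquad(a,a',b)\ne0 .
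\]
Summing first over $y$ shows that its modulus is $2^t$ if $b\ne0$. If $b=0$, the sum is zero.

Let $\M$ be the flattening of all of $C$ for the modes $A$, so that $\M_A\le\M$ entrywise. Let $\mathbf B$ be obtained by subtracting $\epsilon=2^{-k}$ from each entry of $\M$. Fourier expansion of $\mathbf 1_H$ writes $\mathbf B$ as a sum of rank-one matrices, one for each nontrivial character. Their left factors are orthogonal, and so are their right factors. Each has norm at most $2^t|\mathcal G|^{N/2-1}$. Hence $\|\mathbf B\|^2\le|C|/|\mathcal G|$.

Let $\mathbf Q$ have the entry $x_j^2$ at the position of $j$, and zeros elsewhere. Its entries sum to one, and $\|\mathbf Q\|_F^2\le\mu(\x)$. Since $M_{\alpha\beta'}M_{\alpha'\beta}\le B_{\alpha\beta'}B_{\alpha'\beta}+2\epsilon$,
\begin{align*}
\rho_A(\x)&\le\sum_{\alpha,\beta,\alpha',\beta'}Q_{\alpha\beta}Q_{\alpha'\beta'}M_{\alpha\beta'}M_{\alpha'\beta}\\
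&\le2\epsilon+\mathrm{tr}\big((\mathbf Q\mathbf B^T)^2\big)\le2\epsilon+\|\mathbf B\|^2\|\mathbf Q\|_F^2 .\qedhere
\end{align*}
\end{proof}

We can now assemble the main result.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bounds are Theorems~\ref{thm:lower} and~\ref{thm:fail}(iii).

For the upper bound in (a), use Theorem~\ref{thm:poly} with $\tau=\sigma_N(\gamma)$. Lemma~\ref{lem:kst} gives $\rho_A\to0$ on $\gamma$-diffuse inputs, so Theorem~\ref{thm:clt} applies. For (b), take $\tau=1-\gamma$, which~\eqref{eq:range} permits. The loads are then $O(d^\gamma\mu)=o(1)$ as well. For (c), combine Theorems~\ref{thm:bent} and~\ref{thm:clt}.

Finally, $2/\sigma_N(0)=\min_a\max\{2a,\,2N-a\}$. This integer is at least $4N/3$, because $2a+2(2N-a)=4N$. The choice $a=\lfloor2N/3\rfloor$ gives $\lceil4N/3\rceil$.
\end{proof}

\section{Conclusion}

For fixed order and hashcode size, we determined the table size at which $N$ lookups of constant-size random entries reproduce the limiting collision probabilities of E2LSH and SRP. The exponent $1/N$ proposed in~\cite{VP} is correct for $\gamma$-diffuse inputs exactly when $\gamma\ge1-1/N$, and even then an unbounded padding factor is required. As $\gamma$ decreases to zero, the optimal exponent rises to $2/\lceil4N/3\rceil$, and a folded HCS attains it throughout. We leave open the optimal size when $m$ grows with $d$. We also leave open whether, for every $N$ and $\gamma$, an optimal placement can be evaluated with $O(1)$ arithmetic operations.

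\begin{thebibliography}{99}\small
\bibitem{VP} B.~D. Verma, R. Pratap, Faster and space efficient indexing for locality sensitive hashing, arXiv:2503.06737, 2025.
\bibitem{IM} P. Indyk, R. Motwani, Approximate nearest neighbors: towards removing the curse of dimensionality, STOC, 1998.
\bibitem{DIIM} M. Datar, N. Immorlica, P. Indyk, V. Mirrokni, Locality-sensitive hashing scheme based on $p$-stable distributions, SoCG, 2004.
\bibitem{Cha} M. Charikar, Similarity estimation techniques from rounding algorithms, STOC, 2002.
\bibitem{CCF} M. Charikar, K. Chen, M. Farach-Colton, Finding frequent items in data streams, ICALP, 2002.
\bibitem{SA} Y. Shi, A. Anandkumar, Higher-order count sketch: dimensionality reduction that retains efficient tensor operations, arXiv:1901.11261, 2019.
\bibitem{DKN} I. Diakonikolas, D. Kane, J. Nelson, Bounded independence fools degree-2 threshold functions, FOCS, 2010.
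\bibitem{MZ} R. Meka, D. Zuckerman, Pseudorandom generators for polynomial threshold functions, SIAM J. Comput. 42 (2013).
\bibitem{DVPK} P.~P. Dubey, B.~D. Verma, R. Pratap, K. Kang, Improving sign-random-projection via count sketch, UAI, 2022.
\bibitem{KC} S. Kim, S. Choi, Bilinear random projections for locality-sensitive binary codes, CVPR, 2015; arXiv:1506.01092.
\bibitem{Pagh} R. Pagh, Compressed matrix multiplication, ACM Trans. Comput. Theory 5 (2013).
\bibitem{PP} N. Pham, R. Pagh, Fast and scalable polynomial kernels via explicit feature maps, KDD, 2013.
\bibitem{PT} M. P\u{a}tra\c{s}cu, M. Thorup, The power of simple tabulation hashing, J. ACM 59 (2012).
\bibitem{HT} J.~B.~T. Houen, M. Thorup, Understanding the moments of tabulation hashing via chaoses, arXiv:2205.01453, 2022.
\bibitem{TZ} M. Thorup, Y. Zhang, Tabulation-based 5-independent hashing with applications to linear probing and second moment estimation, SIAM J. Comput. 41 (2012).
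\bibitem{Sie} A. Siegel, On universal classes of extremely random constant-time hash functions, SIAM J. Comput. 33 (2004).
\bibitem{FF} P. Frankl, Z. F\"uredi, Union-free families of sets and equations over fields, J. Number Theory 23 (1986).
\bibitem{LPS} H. Lefmann, P. Pudl\'ak, P. Savick\'y, On sparse parity check matrices, Des. Codes Cryptogr. 12 (1997).
\bibitem{dJ} P. de Jong, A central limit theorem for generalized multilinear forms, J. Multivariate Anal. 34 (1990).
\bibitem{BJ} R. Blei, S. Janson, Rademacher chaos: tail estimates versus limit theorems, Ark. Mat. 42 (2004).
\bibitem{KRT} K. Krokowski, A. Reichenbachs, C. Th\"ale, Berry--Esseen bounds and multivariate limit theorems for functionals of Rademacher sequences, arXiv:1404.0962, 2014.
\bibitem{BBK} P. Blagojevi\'c, B. Bukh, R. Karasev, Tur\'an numbers for $K_{s,t}$-free graphs: topological obstructions and algebraic constructions, Israel J. Math. 197 (2013).
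\bibitem{Bukh} B. Bukh, Random algebraic construction of extremal graphs, Bull. London Math. Soc. 47 (2015).
\bibitem{Nyb} K. Nyberg, Perfect nonlinear S-boxes, EUROCRYPT, 1991.
\bibitem{OD} R. O'Donnell, Analysis of Boolean Functions, Cambridge University Press, 2014.
\bibitem{HH} P. Hall, C.~C. Heyde, Martingale Limit Theory and Its Application, Academic Press, 1980.
\bibitem{Hei} J. Heintz, Definability and fast quantifier elimination in algebraically closed fields, Theoret. Comput. Sci. 24 (1983).
\bibitem{CM} A. Cafure, G. Matera, Improved explicit estimates on the number of solutions of equations over a finite field, Finite Fields Appl. 12 (2006).
\bibitem{KST} T. K\H{o}v\'ari, V.~T. S\'os, P. Tur\'an, On a problem of K. Zarankiewicz, Colloq. Math. 3 (1954).
\end{thebibliography}
\end{document}
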